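# Message Passing Needs Twice the Diameter to Approximate a Global Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph of diameter $D$, every node hears from every other node within $D$ rounds. The standard way of delivering the mean of the inputs to all nodes, gathering at a root and broadcasting back, takes up to $2D$ rounds. We show that this factor of two is unavoidable, even for wide networks and approximate answers. For every $D\ge2$ we construct $n$-node graphs of diameter $D$ on which no linear message passing network of depth $2D-1$ and width $n^{c}$ approximates the mean to a small constant additive error, or within a prescribed constant factor on nonnegative inputs. Here $c>0$ does not depend on $n$. The same bound holds for the Jacobian of every locally Lipschitz network, whereas width one computes the mean exactly at depth $2D$. In particular, the largest consensus number of a graph of diameter $D\ge2$ is exactly $2D$. Lastly, we remove all regularity assumptions: for every $w$, arbitrary randomized algorithms with unlimited memory and $w$-bit broadcasts need $2D-1$ rounds to deliver a global parity on some graph of diameter $D$.

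## 1 Introduction

Making a global average available at every node is a basic operation in learning on graphs. Virtual nodes [9] and normalization layers [19] add it to a message passing neural network (MPNN) as a nonlocal step. Decentralized training has to carry it out along the edges of a communication network, and schedules that do so in finitely many rounds are used in gradient tracking [12].

Depth $D$ is necessary for this operation, and it is sufficient if the nodes are wide enough to store all inputs. At width one, a spanning tree gives depth $2D$. Georgopoulos [8] conjectured that well-chosen weights always achieve depth $D$ at width one. Hendrickx, Jungers, Olshevsky and Vankeerberghen [10] refuted this with a graph of diameter two that needs three rounds. They named the optimal depth the *consensus number* and asked how it relates to other graph invariants. Their example concerns exact, linear, scalar updates and loses one round. It leaves open the question that matters for learning: *can width, nonlinearity or a tolerance for error bring the depth of global aggregation down from $2D$ towards $D$?*

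**Table 1.** Worst-case depth of global aggregation on graphs of diameter $D$.

| | Diameter | Updates | Width | Target | Depth |
|---|---|---|---|---|---|
| [8] | any | linear | $1$ | exact mean | $\le 2D$ |
| [10] | $2$ | linear | $1$ | exact mean | $\ge 3$ |
| Corollary 4.2 | any $D\ge2$ | linear | $n^c$ | mean, constant error | $\ge 2D$ |
| Corollary 4.2 | any $D\ge2$ | locally Lipschitz | $n^c$ | exact mean | $\ge 2D$ |
| Theorem 5.1 | any $D\ge2$ | arbitrary, randomized | any fixed number of bits | parity | $\ge 2D-1$ |

**Contributions.** We answer the question negatively, as summarized in Table 1.

- We construct graphs of diameter $D$ in which every walk of length below $2D$ between two large sets of nodes passes through one of a few bottlenecks, and we determine which pairs each bottleneck can serve (Section 3).
- We prove a sharp depth threshold for approximating the mean. Removing one layer from depth $2D$ raises the required width from one to a power of $n$ (Section 4).
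- We prove a lower bound within one round of optimal for arbitrary broadcast algorithms with bounded messages (Section 5).

In all results the updates may depend on the node, the round and the entire graph.

## 2 Preliminaries

### 2.1 Notations

Graphs are finite and undirected, and $N[v]$ is the closed neighborhood of $v$. We write $J$ for the all-ones matrix. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A *rectangle* is the product of a set of rows and a set of columns.

### 2.2 Message Passing

**Definition 1 (MPNN).** An MPNN of depth $T$ and width $w$ starts from inputs $h_v^0=z_v\in\mathbb R$ and computes
$$h_v^t=\phi_v^t\big((h_u^{t-1})_{u\in N[v]}\big)\in\mathbb R^w,\qquad t=1,\dots,T,$$
with locally Lipschitz maps $\phi_v^t$. The output $F_v(z)$ is the first coordinate of $h_v^T$, and the Jacobian is $\Pi(u,v)=\partial F_v/\partial z_u$. The MPNN is *linear* if all $\phi_v^t$ are linear.

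This covers sum, mean, max and attention aggregation, with any identifiers or positional encodings. The consensus number is the least depth at which a linear MPNN of width one has $\Pi=J/n$.

**Definition 2 (Broadcast algorithm).** In each round every node sends one $w$-bit message to all its neighbors. Its messages and its final output are arbitrary functions of its input, shared randomness, and everything it has received from each neighbor.

Summing up a breadth-first tree and copying the result back down takes at most $2D$ rounds. This computes the mean at width one, and the parity with one-bit messages.

### 2.3 Approximate Degree from [4]

Let $f:\{\pm1\}^k\to\{\pm1\}$. Its certificate complexity $C(f)$ is the least $C$ such that every input has $C$ coordinates whose values force the value of $f$. Its approximate degree $\deg_\gamma(f)$ is the least degree of a polynomial within $\gamma$ of $f$ everywhere. Bun and Thaler construct functions with $\deg_{1/3}(f)\ge C(f)^{2-o(1)}$. Changing $\gamma\in(0,1)$ changes the approximate degree by a constant factor, so their result and linear programming duality [4, Theorem 7] give the following.

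**Theorem 2.1 ([4]).** For every $\gamma\in(0,1)$ and $K$ there is a nonconstant $f$ with $d:=\deg_\gamma(f)\ge K\,C(f)$. There is also $\psi:\{\pm1\}^k\to\mathbb R$, orthogonal to all polynomials of degree below $d$, with $\sum|\psi|=1$ and $\sum\psi f>\gamma$.

## 3 Construction of the Hard Graphs

### 3.1 High-Level Overview

Suppose that all traffic from sources $x$ to sinks $y$ passes through a few hubs, and that a matrix $A$ of large rank has small rank on the pairs served by any one hub. The entrywise product of $A$ and $\Pi$ then has small rank, so $\Pi$ is not a nonzero multiple of $J$.

The difficulty is that the hubs, and the paths leading to them, must also lie within distance $D$ of everything. The paths added for this purpose open new routes. We therefore add them in stages, each deeper in the graph than the last, and give each stage its own hubs and matrices. Earlier hubs are duplicated so that later hubs can still be reached only from restricted sets of sources. The next lemma supplies these sets.

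**Lemma 3.1.** Let the entries of $A\in\mathbb R^{\Sigma\times\Sigma}$ be covered by $N$ rectangles on each of which $A$ is constant. For every $\ell$ there is a family $\mathcal H$ of at most $N^{\ell^2}$ subsets of $\Sigma$ such that any $\ell$ symbols lie in a common member, and $A|_{U\times U}$ has at most $\ell$ distinct columns for every $U\in\mathcal H$.

*Proof.* Given $a_1,\dots,a_\ell$, choose covering rectangles $P_{ij}\times Q_{ij}\ni(a_i,a_j)$. Put $U_i=\bigcap_j(P_{ij}\cap Q_{ji})$ and $U=\bigcup_iU_i$. Then $a_i\in U_i$, the matrix is constant on each $U_i\times U_j$, and the $\ell^2$ rectangles determine $U$. ∎

### 3.2 The Graph

Fix $D\ge2$ and $\ell=2^D$. For $0\le s<D$ and $j\in\{0,1,2\}$, take a finite alphabet $\Sigma_{s,j}$ and a family $\mathcal H_{s,j}$ of subsets such that any $\ell$ symbols lie in a common member. Put
$$X_s=\Sigma_{s,0}\times\Sigma_{s,1}\times\Sigma_{s,2},\qquad X=\prod_sX_s,\qquad X_{>s}=\prod_{t>s}X_t,$$
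and write $x_s=(x_s^0,x_s^1,x_s^2)$. A *box* of stage $s$ is a set $U=U^0\times U^1\times U^2$ with $U^j\in\mathcal H_{s,j}$. We call stage $s$ *even* or *odd* according to the parity of $D-s$. When the stage is clear, we write
$$r=\lfloor (D-s)/2\rfloor .$$
Vertices have a *level* and a *label set* $\Lambda(v)$. The projections of the label set are denoted $\Lambda_s(v)$ and $\Lambda_{>s}(v)$.

**Initial vertices.** Level $0$ consists of the *terminals* $(x,e)$, with $x\in X$ and *side* $e\in\{0,1\}$. Those of side $0$ are *sources* and those of side $1$ are *sinks*. For every terminal $(x,e)$, odd stage $s\ge1$ and box $U\ni x_s$, attach to the terminal a new path with vertices at levels $1,\dots,s$, called a *stem*. Its end is a *port* with side $e$, box $U$ and *key* $x_s^e$. The terminal and its stems have label set $\{x\}$.

**Stages $s=0,\dots,D-1$.** A *link* between distinct level-$s$ vertices $u,v$ is a new path of length $D-s$ from $u$, at position $0$, to $v$. Position $i$ has level $s+\min(i,D-s-i)$. The link is assigned a box $U\supseteq\Lambda_s(u)\cup\Lambda_s(v)$, and its inner vertices have label set $\Lambda=\Lambda_{>s}(u)\cup\Lambda_{>s}(v)$. We add links and name some of their vertices as follows.

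1. *Even stage.* Link every pair of level-$s$ vertices. Name position $r$ by $(U,\Lambda)$.
2. *Odd stage, $s\ge1$.* Take each level-$s$ port $u$, with side $e$, box $U$ and key $a$. Link it, using the box $U$, to every other level-$s$ vertex $v$ with $\Lambda_s(v)\subseteq U$. Name position $r$ by $(U,\Lambda,e,a)$.
3. *Odd stage, $s=0$.* Link every source $(x,0)$ to every sink $(y,1)$. Name position $r$ by $(U,\Lambda,0,x_0^0)$ and position $r+1$ by $(U,\Lambda,1,y_0^1)$. Also link every pair of terminals of the same side, without names.

At the end of a stage, merge its vertices of equal name, discarding loops and parallel edges. The resulting named vertices are the *hubs* of the stage. They have level $s+r$. Each has a box $U$ and, in an odd stage, a side $e$ and a key in $U^e$. In the last stage $r=0$, so its hubs are merged ports.

Finally, add an *apex* at level $D$, adjacent to all vertices of level $D-1$. Call the graph $G$.

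Stage $s$ creates vertices only at levels $s+1,\dots,D-1$. By induction a level-$s$ vertex has at most $2^s$ labels, so the required boxes exist. If there are $B_s$ boxes at stage $s$, the number of its hubs is at most
$$N_s:=B_s\,|X_{>s}|^{\ell}\,(|\Sigma_{s,0}|+|\Sigma_{s,1}|),\tag{1}$$
and at most $B_s|X_{>s}|^\ell$ of them have a given side and key.

**Proposition 3.2.** $G$ has diameter $D$. For fixed $D$, its size is polynomial in $|X|$ and $\max_sB_s$.

*Proof.* Levels change by at most one along an edge, so the apex is at distance at least $D$ from the terminals. Every vertex below level $D$ has a neighbor one level higher, on a link or at the apex. Consider vertices of levels $a\ge b$.

If $D-a$ is even, move the second vertex to level $a$ and use a link if needed. This takes at most $D-b$ steps. If $D-a$ is odd and $b\ge1$, move both to level $a+1$ and do the same, in at most $D+1-b$ steps. If $D-a$ is odd and $b=0$, use a link when $a=0$. When $a\ge1$, take a stem whose box contains the stage-$a$ labels of both vertices, followed by a link. This takes at most $D$ steps.

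The initial graph has polynomial size, and each stage turns $n$ vertices into at most $n+Dn^2$. ∎

### 3.3 The Pairs Served by a Hub

Let $G_s$ be $G$ without the hubs of stages greater than $s$, and let $d_s$ be its distance. The next two propositions are proved in Section 8.1.

**Proposition 3.3.** Every walk of length below $2D$ from a source to a sink visits a hub. If $h$ is a hub of stage $s$ with box $U$ and
$$d_s((x,0),h)+d_s(h,(y,1))\le2D-2,$$
then $x_s,y_s\in U$.

Length $2D-1$ needs a finer statement. Put $T=2D-1$ and unroll $G$ in time, with arcs $(u,\tau-1)\to(v,\tau)$ for $u\in N[v]$ and $1\le\tau\le T$. A *route* from $x$ to $y$ is a directed path from the source $(x,0)$ at time $0$ to the sink $(y,1)$ at time $T$. A *gate* at a hub $h$ is a set of arcs that all enter, or all leave, one node $(h,\tau)$.

**Proposition 3.4.** There is a sequence of gates, at most $3T$ per hub, whose successive deletion destroys all routes. Each gate has a type $j\in\{0,1,2\}$ with the following property. Let its hub $h$ have stage $s$ and box $U$. If a route from $x$ to $y$ uses this gate and no earlier one in the sequence, then $x_s^j,y_s^j\in U^j$. Moreover,

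- if $j=1$, then $h$ has side $0$ and key $x_s^0$;
- if $j=0$, then $h$ has side $1$ and key $y_s^1$.

## 4 Depth $2D-1$ Requires Polynomial Width

**Theorem 4.1.** Fix $D\ge2$ and $0\le\epsilon<1$. There are $c,\delta>0$ such that, for all large $n$, some $n$-node graph of diameter $D$ has the following property. For every MPNN of depth below $2D$ and width at most $n^c$, at almost every input,
$$\frac1{n^2}\sum_{u,v}\big(|n\Pi(u,v)-1|-\epsilon\big)_+\ \ge\ \delta .$$

**Corollary 4.2.** On these graphs, at depth below $2D$ and width at most $n^c$:

1. Every linear MPNN has a node whose output differs from the mean by at least $\delta$ on some input in $[-1,1]^n$.
2. Every linear MPNN has a node with relative error greater than $\epsilon$ on some nonnegative input.
3. No MPNN computes the mean exactly at all nodes on a nonempty open set of inputs.

In particular, their consensus number is $2D$.

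*Proof.* Some node $v$ has $\sum_u|\Pi(u,v)-1/n|\ge\delta$, which gives (1). Some entry has $|n\Pi(u,v)-1|>\epsilon$, which gives (2) with the indicator of $u$ as input. Exact computation forces $\Pi=J/n$ on the open set, which gives (3). ∎

Outputs can be rescaled, so taking $\epsilon$ close to one excludes any prescribed approximation factor.

The proof uses three lemmas. The first reduces to linear networks.

**Lemma 4.3.** At almost every input, the Jacobian of an MPNN equals that of a linear MPNN of the same depth and width.

*Proof.* By Rademacher's theorem, all states $h_v^t$ are differentiable functions of the input at almost every $z$. Fix such a point. Suppose that the derivatives of all $h_u^{t-1}$, $u\in N[v]$, vanish in a direction $\xi$. These states change by $o(\eta)$ between $z$ and $z+\eta\xi$. Since $\phi_v^t$ is locally Lipschitz, so does $h_v^t$. The derivative of $h_v^t$ therefore factors linearly through the derivatives of the $h_u^{t-1}$. These factors define the linear MPNN. ∎

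The second lemma provides matrices that remain far from low rank under constant error.

**Definition 3.** A symmetric matrix $A\in\{\pm1\}^{\Sigma\times\Sigma}$ is *$(\rho,\gamma,\kappa)$-robust* if, for every subspace $W\subseteq\mathbb R^\Sigma$ of dimension at most $\rho$, some matrix $\Psi$ with columns orthogonal to $W$ satisfies
$$\langle\Psi,A\rangle\ge\gamma,\qquad\|\Psi\|_1\le1,\qquad\|\Psi\|_\infty\le\kappa/|\Sigma|^2 .$$

**Lemma 4.4.** For all $\gamma\in(0,1)$ and $K,\ell\ge1$ there are $L,\kappa$ with the following property. For every large $m$ there is an $(m^K,\gamma,\kappa)$-robust matrix with $|\Sigma|\le m^L$ whose family from Lemma 3.1 has at most $m$ members.

See Section 8.2 for the proof. The third lemma combines the obstructions carried by different coordinates.

**Lemma 4.5.** Let $X=\Sigma_1\times\dots\times\Sigma_k$ and $Q_t=\prod_{i<t}|\Sigma_i|$. Let $A_t$ be a $(\rho_tQ_t^2,\gamma,\kappa)$-robust matrix on $\Sigma_t$, and let $E=\sum_tE_t\in\mathbb R^{X\times X}$. For each $t$, suppose that the matrix
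$$\big(A_t(x_t,y_t)\,E_t(x,y)\big)_{x,y},$$
or its transpose, has rank at most $\rho_t$ on every set of rows obtained by fixing all coordinates except the $t$-th. Then some $\Gamma\in\mathbb R^{X\times X}$ satisfies
$$\langle\Gamma,J\rangle=1,\qquad\langle\Gamma,E\rangle=0,\qquad\|\Gamma\|_1\le\gamma^{-k},\qquad\|\Gamma\|_\infty\le(\kappa/\gamma)^k/|X|^2 .$$

*Proof.* We use induction on $k$. For $k=0$, the set $X$ is a point, $E=0$, and we take $\Gamma=1$.

Otherwise, after transposing everything if necessary, the hypothesis for $t=1$ concerns rows. Write $x=(a,x')$ and $y=(b,y')$. For fixed $x'$, the vectors
$$\big(A_1(a,b)\,E_1((a,x'),(b,y'))\big)_{a\in\Sigma_1},$$
over all $b$ and $y'$, span a space of dimension at most $\rho_1$. Let $\Psi_{x'}$ be given by robustness for this space, and put
$$g_{x'}(a,b)=\Psi_{x'}(a,b)A_1(a,b)/\langle\Psi_{x'},A_1\rangle .$$
Its entries sum to one, $\|g_{x'}\|_1\le1/\gamma$, and $\|g_{x'}\|_\infty\le\kappa/(\gamma|\Sigma_1|^2)$. Define
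$$E'_t(x',y')=\sum_{a,b}g_{x'}(a,b)\,E_t((a,x'),(b,y')).$$
Orthogonality gives $E_1'=0$. For $t>1$, the matrix $E_t'$ is a sum of $|\Sigma_1|^2$ submatrices of $E_t$ with rescaled rows. It therefore satisfies the same rank hypothesis, for rows or for columns, with $\rho_t|\Sigma_1|^2$ in place of $\rho_t$. Induction gives $\Gamma'$, and $\Gamma(x,y)=\Gamma'(x',y')g_{x'}(a,b)$ has all four properties. ∎

*Proof of Theorem 4.1.* **Choice of alphabets.** Let $k=3D$ and choose $\gamma\in(0,1)$ with $\gamma^k>\epsilon$. Number the coordinates $(s,j)$ as $t=1,\dots,k$, by decreasing $s$ and then by increasing $j$. Apply Lemma 4.4 successively with
$$K_t=5+(\ell+2)\sum_{i<t}L_i,$$
where $L_i$ is the exponent returned for coordinate $i$. Let $\kappa$ be the largest of the returned constants. For large $m$ we obtain matrices $A_t$ and families of size at most $m$, with $m^{K_t}\ge m^5Q_t^{\ell+2}$.

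The resulting graph $G$ has at most $m^L$ vertices for some constant $L$. Given $n$, take $m=\lfloor(n/2)^{1/L}\rfloor$ and $c=1/(2L)$, so that $n^c\le m$ for large $n$. Pad $G$ to $n$ vertices with copies of the terminals, distributed as evenly as possible, each having the same neighbors as its original. The diameter remains $D$. Every terminal now has at least $q$ copies, counting itself, for some integer $q\ge n/(4|X|)$.

**Decomposition.** By Lemma 4.3, and by adding identity layers, we may assume that the MPNN is linear of depth $T=2D-1$ and width $w\le m$. Fix $i,i'\le q$. Let $E(x,y)$ be $n$ times the Jacobian entry from the $i$-th copy of $(x,0)$ to the $i'$-th copy of $(y,1)$.

Regard the copies of a terminal as one vertex with a larger state. This gives a linear network on $G$ whose hubs still have width $w$. Thus $E(x,y)$ is a sum, over routes from $x$ to $y$, of products of weight matrices.

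Let $E_g$ collect the routes destroyed by the gate $g$ in Proposition 3.4, so that $E=\sum_gE_g$. All these routes pass through one node $(h,\tau)$, and their parts before and after it can be chosen independently. Hence $\operatorname{rank}E_g\le w$.

**Rank bounds.** If $g$ has stage $s$ and type $j$, assign it to the coordinate $t=(s,j)$. The matrix $E_g$ is supported on pairs with $x_t,y_t\in U^j$, where $A_t$ has rank at most $\ell$. So $(A_t(x_t,y_t)E_g(x,y))_{x,y}$ has rank at most $\ell w$.

Let $E_t$ be the sum over the gates assigned to $t$. We count the contributing hubs using (1) and $B_s\le m^3$.

- For $j=2$, there are at most $2m^3Q_t^\ell$ hubs in total.
- For $j=1$, fixing all row coordinates except $t$ fixes the key $x_s^0$. At most $m^3Q_t^\ell$ hubs contribute to those rows.
- For $j=0$, the same holds for columns.

The rank hypothesis of Lemma 4.5 thus holds with $\rho_t=6T\ell m^4Q_t^\ell$, and $\rho_tQ_t^2\le m^{K_t}$ for large $m$.

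**Conclusion.** The matrix $\Gamma$ of Lemma 4.5 gives
$$1=\langle\Gamma,J-E\rangle\le\epsilon\gamma^{-k}+\frac{(\kappa/\gamma)^k}{|X|^2}\sum_{x,y}\big(|E(x,y)-1|-\epsilon\big)_+ .$$
The last sum is therefore at least $\delta_0|X|^2$, where $\delta_0=(\gamma^k-\epsilon)/\kappa^k>0$. The $q^2$ choices of $(i,i')$ involve disjoint sets of Jacobian entries. Adding them proves the theorem with $\delta=\delta_0/16$. ∎

## 5 Arbitrary Algorithms Require $2D-1$ Rounds

An algorithm with discrete messages has no Jacobian. We replace rank by the number of bits needed to record what the hubs would say on many related inputs.

**Theorem 5.1.** For all $D\ge2$ and $w\ge1$ there is a graph of diameter $D$ with the following property. For every broadcast algorithm with one-bit inputs, $w$-bit messages and at most $2D-2$ rounds, there are an input and a node that outputs the parity of all inputs with probability less than $2/3$.

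*Proof.* **Choice of alphabets.** Let $\Sigma_{s,0}$ and $\Sigma_{s,1}$ be singletons, and identify $X_s$ with $\Sigma_{s,2}=(\{0,1\}^{b_s})^{k}$, where $k=\ell^2+1$ and $b_s\ge1$. Put
$$A_s(a,a')=\prod_{i=1}^k\mathbf 1[a_i\ne a'_i].$$
The zeros of $A_s$ are covered by $k2^{b_s}$ rectangles, each specifying an index and a common value. The ones are covered by $(2b_s)^k$ rectangles, each specifying a differing bit and its two values at every index. Lemma 3.1 gives $B_s=O(2^{b_s\ell^2})=o(|X_s|)$ as $b_s\to\infty$.

Let $T=2D-2$. By (1), we can choose $b_{D-1},\dots,b_0$ in this order so that
$$\frac{wT\ell N_s}{|X_s|}\;2^{\,wT\sum_{t>s}N_t}\le\frac1{20D}\qquad\text{for every }s.\tag{2}$$

Put $A(x,y)=\prod_sA_s(x_s,y_s)$. This is a tensor product of matrices $J-I$ of even order, each of which squares to $I$ over $\mathbb F_2$. So $A$ is invertible over $\mathbb F_2$.

Suppose that an algorithm with $T$ rounds contradicts the theorem on $G$. Draw $z\in\mathbb F_2^X$ uniformly. In *run $y$*, give each source $(x,0)$ the input $A(x,y)z_x$ and all other nodes the input zero. The correct answers
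$$p_y=\sum_xA(x,y)z_x$$
are independent uniform bits. Fix the shared randomness so that the sink $(y,1)$ errs in run $y$ with probability at most $1/3$, on average over $y$ and $z$. We show that these $|X|$ outputs are determined by a table of at most $|X|/20$ bits.

**The table.** For a hub $h$ of stage $s$ and a round $\tau$, define
$$P(h,\tau)=\{x:d_s((x,0),h)\le\tau-1\},\qquad Q(h,\tau)=\{y:d_s(h,(y,1))\le T-\tau+1\}.$$
Unroll the computation of the message $(h,\tau)$, stopping at messages of hubs of stages greater than $s$. This expresses it as a fixed function of the inputs in $P(h,\tau)$ and of certain such messages $(h',\tau')$. Each of these $h'$ is joined to $h$ by a walk of length at most $\tau-\tau'$ whose other vertices lie in $G_s$. Consequently,
$$Q(h,\tau)\subseteq Q(h',\tau').\tag{3}$$

Record the value of this function for every assignment to those messages and every pattern $A(\cdot,y)|_{P(h,\tau)}$ with $y\in Q(h,\tau)$. The inputs used are $z$ multiplied entrywise by the pattern.

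If both sets are nonempty, Proposition 3.3 puts $x_s$ and $y_s$ in the box of $h$ for all $x\in P(h,\tau)$ and $y\in Q(h,\tau)$. On this box, $A_s$ has at most $\ell$ distinct columns. There are thus at most $\ell|X|/|X_s|$ patterns, and this bound also holds if either set is empty. By (2), the whole table $S$ has at most $|X|/20$ bits.

**Decoding.** Fix $y$ and go through the stages in decreasing order. By (3), the table determines every message $(h,\tau)$ of run $y$ with $y\in Q(h,\tau)$. Now unroll the output of the sink $(y,1)$, stopping at all hub messages. By Proposition 3.3 no source input is reached, and every hub message reached has $y\in Q(h,\tau)$. Hence $S$ determines this output.

Fano's inequality and the concavity of the binary entropy $H_2$ give
$$|X|=H\big((p_y)_y\big)\le H(S)+\sum_yH(p_y\mid S)\le\big(\tfrac1{20}+H_2(\tfrac13)\big)|X|<0.97\,|X|,$$
a contradiction. ∎

## 6 Related Work

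**Finite-time consensus.** The closest work is [10], which also shows that depth $D$ suffices on distance-regular graphs. To our knowledge, no published lower bound exceeds the diameter by an unbounded amount, even for exact scalar updates. Sum-networks [13, 18] also ask every sink to compute the sum of all sources, but that literature studies rates in directed acyclic networks.

**Depth and width of MPNNs.** Loukas [11] derives depth–width trade-offs from distributed lower bounds for tasks that depend on an unknown graph. In our setting the graph is known and the answer is a single average. Over-squashing [1] is often measured by the Jacobian [17]. Theorem 4.1 shows that, below depth $2D$, even graph-specific weights may be unable to equalize its entries up to a constant factor.

**Rank methods.** Using a matrix that has large rank globally and small rank on each rectangle of a cover is due to Razborov [14]. Gál [7] connected this method to monotone span programs. Lemma 4.4 follows the dual-polynomial lifting of Sherstov [15] and Shi and Zhu [16], with a truncation step to handle average error. The table in Section 5 is in the spirit of counting arguments for simultaneous messages [3], and Lemma 4.3 is a simple case of the Lipschitz chain rule [2].

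**Diameter gaps.** Dalirrooyfard, Li and Vassilevska Williams [5] prove conditional hardness of approximating the undirected diameter within a factor below two. Their vertices store stacks of vectors that short walks cannot erase, together with coordinates that certify intersections. Our label sets and boxes adapt that idea. Our graphs always have diameter $D$, and the lower bound comes from the capacity of their hubs.

## 7 Concluding Remarks

In the worst case, gathering and broadcasting along a tree is the shallowest way to deliver a global mean, even with polynomial width. For linear networks this remains true under constant error.

The results have several limits. The constants $c$ and $\delta$ depend on $D$ and $\epsilon$ and are very small. For nonlinear MPNNs, Theorem 4.1 controls derivatives and exact computation, and does not bound the uniform error. Theorem 5.1 leaves a gap of one round, and the size of its graphs is a tower of exponentials in $w$. Finally, we do not cover nodes that have unlimited memory and also send different messages to different neighbors. With that ability, diameter two requires only two rounds [6].

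## 8 Missing Proofs

### 8.1 Missing Proofs from Section 3

We first show that short paths preserve labels.

**Lemma 8.1.** Let $v$ have level $s$ and lie within distance $D-1$ of the terminal $(x,e)$ in $G$. Then $x_t\in\Lambda_t(v)$ for all $t\ge s$, unless the distance is exactly $D-1$, stage $s$ is odd, and one of the following holds:

1. $s\ge1$, and $v$ is a port, possibly merged, with side $e$, key $x_s^e$ and a box containing $x_s$;
2. $s=0$, and $v=(\bar x,e)$ with $\bar x_0^e=x_0^e$.

*Proof.* Take a shortest path. It can reach level $D-1$ only at its last vertex, so it uses neither the apex nor a link of the last stage. If it ends at a merged port, its level rises at every step. It is then a stem, and (1) holds. Assume that it does not end at a merged port.

Call a step an *exit* if it leads from an inner vertex of a link to an endpoint of that link. Before its first exit, the path follows part of a stem and then only enters links or moves between their inner vertices. Each such step keeps the appropriate projection of $x$ in the label set. This proves the claim if there is no exit.

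Otherwise, let the first exit be from a link of stage $t$, and put $r=\lfloor(D-t)/2\rfloor$. Until this exit, the stages of the visited vertices never decrease. So the path entered stage $t$ from a level-$t$ vertex $u$, reached after at least $t$ steps, and then stayed on inner vertices of that stage. Links of one stage share inner vertices only at hubs, and the path does not backtrack. It therefore takes at least $2r$ further steps to exit.

Thus $t+2r\le D-1$. This forces stage $t$ to be odd and all the bounds to be equalities. The exit is the last step, so $s=t$. The path reaches $u$ in exactly $s$ steps, rises $r$ steps to a hub, and falls $r$ steps to $v$.

If $s\ge1$, then $u$ and $v$ are ports with the same side, box and key, and $u$ was reached along its own stem. This gives (1). If $s=0$, then $u=(x,e)$, and the name of the hub gives (2). ∎

We will repeatedly use the following observation. Every link of a stage $t>s$ contains a hub. Once those hubs are removed, only paths hanging from the endpoints remain of such a link. Applying this for $t=D-1,\dots,s+1$ shows:

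$(*)$ *A simple path in $G_s$ that avoids the apex, and whose ends were created by the end of stage $s$, uses no link of a later stage.*

A walk from a terminal through the apex to level $s+r$ has length at least $2D-s-r$. This equals $D+r$ in an even stage and $D+r+1$ in an odd stage. All paths from terminals to this level considered below are shorter, so they avoid the apex.

**Lemma 8.2.** Let $h$ be a hub of stage $s$ with box $U$, and put $d=d_s((x,e),h)$, so that $d\ge s+r$.

- (a) If the stage is odd and $d=s+r$, then $x_s\in U$, and $h$ has side $e$ and key $x_s^e$.
- (b) If $d<D+r$, then $x_s\in U$. The only possible exception is that $s=0$, $D$ is odd, $d=D+r-1$, and $h$ has side $e$ and key $x_0^e$.

*Proof.* In (a) the level rises at every step. The path follows a stem of $(x,e)$ if $s\ge1$, and then $r$ edges of a link. The claim can be read off from the name of $h$.

For (b), take a shortest path and apply $(*)$.

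In an even stage, its last $r$ steps start at an endpoint $u$ with $\Lambda_s(u)\subseteq U$. This vertex is within distance $D-1$ of $(x,e)$, and Lemma 8.1 applies without exception.

In an odd stage $s\ge1$, the path ends either with $r$ steps from a port with box $U$, or with $r+1$ steps from an endpoint $v$ with $\Lambda_s(v)\subseteq U$. In the first case the port is within distance $D-1$, and in the second $v$ is within distance $D-2$. Either way Lemma 8.1 gives $x_s\in U$.

In an odd stage $s=0$, let $u$ be the last terminal on the path. After $u$, the path stays in links with box $U$, so $\Lambda_0(u)\subseteq U$. Also, $u$ is within distance $D-1$ of $(x,e)$. By Lemma 8.1, either $x_0\in U$, or $u=(\bar x,e)$ is at distance exactly $D-1$ with $\bar x_0^e=x_0^e$. In the latter case $u$ is $r$ steps from $h$, and (a) applied to $u$ gives the stated exception. ∎

*Proof of Proposition 3.3.* A walk of length below $2D$ between terminals avoids the apex. If it also avoids all hubs, then by $(*)$ it contains a path that uses only the unnamed links of stage $0$. These do not change sides. This proves the first claim.

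For the second, both distances are at most $2D-2-(s+r)\le D+r-1$, so Lemma 8.2(b) applies. Suppose that its exception held for one terminal. The other would be within distance $D-1-r=r$ of $h$, and Lemma 8.2(a) would give $h$ the opposite side as well. This is impossible. ∎

*Proof of Proposition 3.4.* We process the stages in the order $s=D-1,\dots,0$. After a stage $s\ge1$ is processed, no route will visit its hubs. The routes remaining at stage $s$ therefore lie in $G_s$. Such a route can visit a hub of stage $s$ only at times $s+r\le\tau\le T-s-r$.

**Even stage.** For each hub $h$ and time $\tau$, delete all arcs entering $(h,\tau)$. Since $T-s-r=D+r-1$, Lemma 8.2(b) gives $x_s,y_s\in U$. These gates have type $2$.

**Odd stage, $s\ge1$.** Now $T-s-r=D+r$. Call the edge between positions $r$ and $r+1$ of a link a *middle edge* of the hub at position $r$. We need two facts about a walk in $G_s$ that goes from a terminal $(x,e)$ to a hub $h$ with box $U$ in at most $D+r$ steps.

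*(i) If its last step uses a middle edge of $h$, then $x_s^e\in U^e$.*

The vertex at position $r+1$ is within distance $D+r-1$ of the terminal. If a shortest path to it passes through $h$, apply Lemma 8.2(b). Otherwise that path ends with $r$ steps from the endpoint $v$ of the link, so $v$ is within distance $D-1$. By Lemma 8.1, either $x_s\in\Lambda_s(v)\subseteq U$, or $v$ is a port with side $e$ and key $x_s^e$. In the latter case its key lies in $U^e$, because its label lay in $U$ when the link was added.

*(ii) If it uses no middle edge of stage $s$, then $x_s\in U$.*

Trace a shortest such path backwards from $h$. Without middle edges, the links of stage $s$ connect ports only to hubs with the same box. The path must therefore leave these links through the last stem edge of a port with box $U$. That port is within distance $D$ of the terminal, so the preceding vertex is within distance $D-1$. This vertex has level $s-1$, stage $s-1$ is even, and the stage-$s$ coordinate of its only label lies in $U$. Lemma 8.1 gives $x_s\in U$.

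First, for each $h$ and $\tau$, delete the gate of arcs that enter $(h,\tau)$ along middle edges of $h$. A route using it has $\tau>s+r$, so $T-\tau<D+r$. If $\tau<D+r$, Lemma 8.2(b) applies to both ends, and the gate has type $2$. If $\tau=D+r$, then $T-\tau=s+r$. By Lemma 8.2(a), $y_s\in U$, and $h$ has side $1$ and key $y_s^1$. Fact (i) gives $x_s^0\in U^0$, so the gate has type $0$.

Next, delete the gates of arcs that leave $(h,\tau)$ along middle edges of $h$. Reversing time and exchanging the sides shows that they have type $2$ for $\tau>s+r$ and type $1$ for $\tau=s+r$.

No remaining route uses a middle edge of this stage. Finally, delete all arcs entering each $(h,\tau)$. Fact (ii), applied to both ends, shows that these gates have type $2$.

**Odd stage, $s=0$.** Here $D=2r+1$ and $T=4r+1$. By $(*)$, every remaining route uses an arc $(h,\tau)\to(h',\tau+1)$ from a stage-$0$ hub of side $0$ to one of side $1$. The two hubs have the same box $U$, and
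$$d_0((x,0),h)\le\tau,\qquad d_0(h',(y,1))\le4r-\tau .$$
Hence $r\le\tau\le3r=D+r-1$. Group these arcs into gates by their tail if $\tau<3r$, and by their head if $\tau=3r$.

For $r<\tau<3r$, Lemma 8.2(b) applies to both ends without exception, giving type $2$. For $\tau=r$, Lemma 8.2(a) shows that $x_0\in U$ and that $h$ has key $x_0^0$. By Lemma 8.2(b), either $y_0\in U$ or $y_0^1$ is the key of $h'$. In both cases $y_0^1\in U^1$, giving type $1$. Symmetrically, $\tau=3r$ gives type $0$.

No route survives stage $0$. For odd $D$ we have just shown this, and for even $D$ it follows from Proposition 3.3. Each hub has at most three gates per time step. ∎

### 8.2 Missing Proof from Section 4

*Proof of Lemma 4.4.* **The matrix.** Take $f:\{\pm1\}^k\to\{\pm1\}$ and $\psi$ from Theorem 2.1, with $C=C(f)$ and $d\ge16KC\ell^2$. Scale $\psi$ slightly so that $\sum|\psi|<1$ while still $\sum\psi f>\gamma$.

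Let $q$ be the largest power of two with $q^{3C\ell^2}\le m$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $q$. Put $\Sigma=\{1,\dots,q\}^k$ and $M=|\Sigma|\le m^k$, and define
$$\omega(a,b)=(H(a_i,b_i))_{i\le k},\qquad A(a,b)=f(\omega(a,b)).$$
Fixing $(a_i,b_i)$ on the coordinates of a certificate gives a rectangle on which $A$ is constant. At most $2^kq^{2C}$ such rectangles cover $A$. For large $m$, the family of Lemma 3.1 therefore has at most $m$ members, and $m^K\le q^{d/4}$. We take $L=k$ and $\kappa=2^k$.

**Duality.** Let
$$\mathcal K=\{\Psi:\|\Psi\|_1\le1,\ \|\Psi\|_\infty\le\kappa/M^2\},\qquad \|E\|_{\mathcal K}=\max_{\Psi\in\mathcal K}\langle\Psi,E\rangle .$$
By the Hahn–Banach theorem, the distance in this norm from $A$ to the matrices with columns in $W$ equals the maximum of $\langle\Psi,A\rangle$ over all $\Psi\in\mathcal K$ with columns orthogonal to $W$. It suffices to show that $\|A-B\|_{\mathcal K}\ge\gamma$ whenever $\rho:=\operatorname{rank}B\le q^{d/4}$.

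**A test matrix.** Put $\Psi_0(a,b)=2^k\psi(\omega(a,b))/M^2$. The entries of $H$ have mean $1/q$, so the distribution of $\omega$ tends to the uniform one as $m\to\infty$. Hence $\Psi_0\in\mathcal K$ for large $m$, and $\langle\Psi_0,A\rangle\to\sum\psi f$.

The Fourier coefficients of $\psi$ have absolute value at most $2^{-k}$ and vanish below degree $d$. A character of degree $j$, composed with $\omega$, is a tensor product of $j$ copies of $H$ and $k-j$ copies of $J$. Its operator norm is $Mq^{-j/2}$. Therefore
$$\|\Psi_0\|_{\rm op}\le2^kq^{-d/2}/M .$$

**Truncation.** Fix $\eta>0$ with $\sum\psi f-2\eta\kappa>\gamma$, and suppose that $\|A-B\|_{\mathcal K}<\gamma$. Every sign matrix divided by $M^2$ lies in $\mathcal K$, so the mean absolute entry of $B$ is at most $2$.

Give the column space of $B$ the norm $\|v\|=\frac1M\sum_a|v(a)|$. By Auerbach's lemma it has a basis of unit vectors $u_1,\dots,u_\rho$ in which every coefficient of every $v$ is at most $\|v\|$ in absolute value. Discard the columns of norm above $2/\eta$, and the rows $a$ with $\sum_i|u_i(a)|>\rho/\eta$. By Markov's inequality, at most $\eta M$ of each are discarded. Every remaining entry of $B$ has absolute value at most $2\rho/\eta^2$.

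Let $B'$ and $\Psi'$ be $B$ and $\Psi_0$ with the discarded rows and columns set to zero. Then $\Psi'\in\mathcal K$ and $\langle\Psi',B\rangle=\langle\Psi_0,B'\rangle$. The trace norm of $B'$ is at most $\sqrt\rho\,\|B'\|_F\le2\rho^{3/2}M/\eta^2$. Thus
$$\langle\Psi',A-B\rangle\ge\langle\Psi_0,A\rangle-2\eta\kappa-2^{k+1}q^{-d/8}/\eta^2 .$$
The right side does not depend on $B$ and exceeds $\gamma$ for large $m$, a contradiction. ∎
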